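# Necessary and sufficient conditions for sample path large deviations of marked point processes in the many sources asymptotic: Heavy, fixed and light load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue is fed by $N$ independent copies of a simple stationary marked point process with finite mean rate. Its buffer is of order $N^\alpha$ and its spare capacity is of order $N^\beta$. For $0<\alpha\le\beta\le1$ and $\alpha+\beta>1$, we show that one tail condition on a single source is necessary and sufficient for the sample path large deviations principles stated by Cruise, Daly and Toh. No assumption on long timescales is needed when $\alpha<\beta$, and only a law of large numbers is assumed when $\alpha=\beta$. For light load, $0<\alpha<1<\beta$, their statement fails already for Poisson traffic. We replace it by a principle with a linear rate function in a weaker topology, and characterise the sources and speeds for which this principle holds. For a class of renewal sources we compute the speed, and find a transition beyond which the Poisson approximation gives the wrong overflow exponent.

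## 1 Introduction

This paper determines which traffic sources obey the sample path large deviations principles of the many sources asymptotic. We use the framework of Cruise, Daly and Toh [1], in which $N$ sources share a buffer of size $N^\alpha B$ and a server with spare capacity $N^\beta C$. That paper states sufficient conditions in five scalings, with emphasis on small buffers under heavy and light load. We obtain necessary and sufficient conditions in all five, after correcting the conclusion for light load.

The asymptotic originates with Weiss [2]. Botvich and Duffield [3] treated general sources, and Likhanov and Mazumdar [4] controlled long timescales by requiring the cost of a sustained deviation to grow at least logarithmically in its duration. Wischik obtained sample path large [5] and moderate [6] deviations in discrete time. For a fixed buffer, Cao and Ramanan [7] proved a Poisson limit for the overflow probability, and Cruise [8] gave a large deviations counterpart. The closest results we know are those of [1]. They assume exponential moments and logarithmic growth conditions, together with exponential tightness when $\alpha=\beta$.

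Sharp conditions have a separate history for sums of independent variables; see Ledoux [9], Wu [10], Arcones [11], and Merlevède and Peligrad [12]. From that work we borrow truncation at the size of the deviation, and the use of a tail condition at smaller $N$ to control intermediate values. For $\alpha=\beta$ our result is close in spirit to the empirical process theorems there. Our main interest is $\alpha<\beta$, where each source is observed through a shrinking window. The need for weak topologies when jumps have finite cost is also familiar [13, 14].

Our first contribution concerns $0<\alpha\le\beta\le1$ with $\alpha+\beta>1$. We show that the principles of [1] hold exactly when one source is sufficiently unlikely to fill the buffer within one window, assuming a law of large numbers if $\alpha=\beta$. The logarithmic growth conditions disappear, because the maximal ergodic inequality can be applied to the aggregate traffic. Under heavy load, exponential moments are not needed either.

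Our second contribution concerns $0<\alpha<1<\beta$. We characterise when the cost of a path is proportional to the total work it carries, and give a formula for the speed. The speed need not be of order $N^\alpha\log N$. It depends on the tail of the marks, and can depend on the probability of short gaps within a single source.

Sections 2 and 3 describe the model, the traffic and the path spaces. Section 4 states the results and compares them with [1]. Section 5 contains the proofs.

## 2 Model and scalings

Let $A^{(1)},A^{(2)},\dots$ be independent copies of a source $A$ with mean rate $m$. Time is measured backwards from the present. We write $A(s,t)$ for the work in $(s,t]$, and $A(t)=A(0,t)$. The $N$th system has service rate $Nm+N^\beta C$, with $C>0$, and workload
$$Q^{(N)}=\sup_{t\ge0}\Big[\sum_{i=1}^NA^{(i)}(t)-(Nm+N^\beta C)t\Big].$$
Put $\varepsilon=N^{\alpha-\beta}$ and
$$S_N(t)=N^{-\alpha}\sum_{i=1}^NA^{(i)}(\varepsilon t),\qquad \tilde A_N(t)=S_N(t)-mN^{1-\beta}t .$$
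Then $Q^{(N)}=N^\alpha f_C(\tilde A_N)$, where $f_C(x)=\sup_{t\ge0}(x(t)-Ct)$. The cases considered in [1] are:

- (i) $\alpha=\beta=1$;
- (ii) $0<\alpha<\beta=1$ (small buffer, fixed load);
- (iii) $1/2<\alpha=\beta<1$;
- (iv) $\alpha<\beta<1$ and $\alpha+\beta>1$ (small buffer, heavy load);
- (v) $0<\alpha<1<\beta$ (small buffer, light load).

## 3 Traffic assumptions and path spaces

The following is in force throughout.

**Assumption 3.1.** The source $A$ is a stationary marked point process with positive marks. Its points form a simple point process $X$ of intensity $\lambda\in(0,\infty)$. The typical (Palm) mark $Y$ has finite mean, and $m=\lambda\mathbb EY$.

The marks may depend on each other and on $X$, and $A$ need not be ergodic. We write $X(t)$ for the number of points in $(0,t]$, and $M(\theta)=\mathbb Ee^{\theta Y}$.

We use the scaled uniform norm [15] and a scaled $L^1$ norm:
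$$\|x\|_s=\sup_{t\ge0}\frac{|x(t)|}{1+t},\qquad \|x\|_1=\sup_{t\ge0}\frac1{1+t}\int_t^{t+1}|x(r)|\,dr .$$
Let $\mathcal D$ be the space of càdlàg functions with $x(0)=0$ and $\|x\|_s<\infty$, with the norm $\|\cdot\|_s$. Let $\mathcal D_0$ be the subspace on which $x(t)/t\to0$, and $\mathcal C_0$ the separable Banach space of continuous members of $\mathcal D_0$.

For light load we use the set $\mathcal D^\uparrow$ of nonnegative nondecreasing càdlàg functions with $\|x\|_s<\infty$, metrised by $\|\cdot\|_1$. Here $x(0)>0$ is allowed. By the ergodic theorem, $\tilde A_N\in\mathcal D$ and $S_N\in\mathcal D^\uparrow$ almost surely. Since $\mathcal D$ is not separable, the upper and lower bounds of a large deviations principle (LDP) refer to outer and inner probability.

A *step function* is a finite sum $f=\sum_j\theta_j1_{(t_{j-1},t_j]}$ with $0=t_0<t_1<\cdots$. We write $\int f\,dx=\sum_j\theta_j(x(t_j)-x(t_{j-1}))$. Define
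$$\Lambda(f)=\begin{cases}\log\mathbb E\exp\big(\int f\,dA\big)-m\int f\,dt&\text{in case (i)},\\ \tfrac12\operatorname{Var}\big(\int f\,dA\big)&\text{in case (iii)},\\ \int_0^\infty\ell(f(t))\,dt&\text{in cases (ii) and (iv)},\end{cases}$$
where $\ell(\theta)=\lambda(M(\theta)-1)-m\theta$ in case (ii) and $\ell(\theta)=\frac12\lambda\mathbb E(Y^2)\theta^2$ in case (iv). When $\Lambda$ is finite on all step functions, let
$$I(x)=\sup_f\Big\{\int f\,dx-\Lambda(f)\Big\},\qquad x\in\mathcal D .$$

These are the rate functions of [1], in dual form. In cases (ii) and (iv), $I(x)=\int_0^\infty\ell^*(\dot x)\,dt$ for locally absolutely continuous $x$, and $I(x)=\infty$ otherwise, where $\ell^*$ is the Legendre transform of $\ell$ (see [16, Lemma 5.1.6] and its proof). They are the compound Poisson and Brownian rate functions. In case (iii), $I$ is half the squared norm of the reproducing kernel Hilbert space of the covariance of $A$.

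## 4 Results

We treat cases (i)–(iv) together. Put
$$\kappa=\frac{\alpha+\beta-1}{\alpha}\in(0,1],\qquad \rho=\frac{\beta-\alpha}{\alpha}\ge0 .$$

**Condition 4.1.** $\displaystyle\lim_{y\to\infty}y^{-\kappa}\log\mathbb P\big(A(y^{-\rho})>y\big)=-\infty$.

**Theorem 4.2.** *Let $0<\alpha\le\beta\le1$, $\alpha+\beta>1$ and $v_N=N^{\alpha+\beta-1}$. If $\alpha=\beta$, assume that $A(t)/t\to m$ almost surely. The following are equivalent.*

*(a) Condition 4.1 holds.*

*(b) $\Lambda$ is finite, and $\tilde A_N$ satisfies the LDP in $\mathcal D$ with speed $v_N$ and good rate function $I$.*

*(c) $\displaystyle\lim_{b\to\infty}\limsup_{N\to\infty}\frac1{bv_N}\log\mathbb P(\tilde A_N(1)>b)=-\infty$.*

*If $\alpha<\beta$, they are also equivalent to:*

*(d) $\ell$ is finite and, for all $B,C>0$,*
$$\lim_{N\to\infty}v_N^{-1}\log\mathbb P(Q^{(N)}>N^\alpha B)=-Br_C,$$
*where $r_C$ is the positive root of $\ell(r)=Cr$.*

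The proof shows that $I=\infty$ outside $\mathcal C_0$. The LDP therefore restricts to $\mathcal D_0$, the space used in [1], whenever the paths lie there. This happens exactly when $A(t)/t\to m$ almost surely.

**Corollary 4.3.** *Suppose that the marks are independent, identically distributed and independent of $X$, and that $X(1)$ has all exponential moments. Every stationary renewal process has the latter property. Then Condition 4.1 holds if and only if $y^{-\kappa}\log\mathbb P(Y>y)\to-\infty$.*

For such sources with $\mathbb P(Y>y)=e^{-y^p}$, the Brownian principle of case (iv) thus holds precisely when $p>(\alpha+\beta-1)/\alpha$.

We turn to case (v). For $t>0$ define
$$\theta_N(t)=\inf_{0<y\le tN^\alpha}\ \frac1y\log\frac{N^{\alpha-1}}{y\,\mathbb P(A(t\varepsilon)\ge y)}.\tag{1}$$
This is the least cost per unit of work when about $N^\alpha/y$ sources each supply work $y$ in a window of length $t\varepsilon$. Let $(a_N)$ be a positive sequence.

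**Condition 4.4.** For every $t>0$, $\theta_N(t)/a_N\to1$ as $N\to\infty$.

**Theorem 4.5.** *Let $0<\alpha<1<\beta$, and suppose that $v_N=N^\alpha a_N\to\infty$. The following are equivalent.*

*(a) Condition 4.4 holds.*

*(b) $S_N$ satisfies the LDP in $\mathcal D^\uparrow$ with speed $v_N$ and good rate function $x\mapsto x(\infty)=\lim_{t\to\infty}x(t)$.*

*(c) $v_N^{-1}\log\mathbb P(S_N(t)>b)\to-b$ for all $t,b>0$.*

*(d) $v_N^{-1}\log\mathbb P(Q^{(N)}>N^\alpha B)\to-B$ for all $B,C>0$.*

*When they hold, $\tilde A_N$ satisfies no LDP in the scaled uniform norm with speed $v_N$ and a good rate function.*

For renewal traffic the speed is explicit.

**Theorem 4.6.** *Let $0<\alpha<1<\beta$. Let $X$ be a stationary renewal process whose interarrival distribution function $F$ satisfies $\log F(w)/\log w\to\gamma\in(0,\infty]$ as $w\downarrow0$, with $\gamma=\infty$ if $F$ vanishes near $0$. Let the marks be independent, identically distributed and independent of $X$. Put*
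$$\chi=\min\{\beta-1,\ \gamma(\beta-\alpha)\}.$$
*Then Condition 4.4 holds in each of the following cases, where $\mu>0$:*
$$a_N=\begin{cases}\chi\log N/\bar y&\text{if }\operatorname{ess\,sup}Y=\bar y<\infty,\\[2pt] p\mu^{1/p}\Big(\dfrac{\chi\log N}{p-1}\Big)^{1-1/p}&\text{if }-\log\mathbb P(Y>y)\sim\mu y^p\text{ with }p>1,\\[6pt] \mu&\text{if }-\log\mathbb P(Y>y)\sim\mu y.\end{cases}$$

With unit marks this gives
$$\log\mathbb P(Q^{(N)}>N^\alpha B)\sim-B\min\{\beta-1,\gamma(\beta-\alpha)\}\,N^\alpha\log N .$$
Poisson sources have $\gamma=1$, so their coefficient is $\beta-1$. Gamma interarrival times of shape $\gamma<1$ give the same coefficient only while $\beta\le(1-\alpha\gamma)/(1-\gamma)$. At lighter loads, bursts within a source are cheaper than coincidences between sources.

We now compare these results with [1]. In case (i), Condition 4.1 says that $A(1)$ has all exponential moments, which is also the finiteness of $\Lambda$. The gain there is the removal of the remaining hypotheses. In cases (iii) and (iv), the hypotheses of [1] give $\mathbb Ee^{\theta A(t)}<\infty$ for some $\theta,t>0$. This implies Condition 4.1 because $\kappa<1$. Thus Theorem 4.2 contains [1, Theorems 4.2, 4.6 and 4.8].

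The other two statements of [1] need correction. Poisson traffic with unit marks meets the hypotheses of [1, Theorem 4.10], which asserts a good rate function in the scaled uniform norm at speed $N^\alpha\log N$. Theorems 4.5 and 4.6 exclude this. In case (ii), the short-time hypothesis of [1, Theorem 4.4] is imposed at only one exponent $\theta_0>0$, and the next example shows that this is too weak.

**Example 4.7.** Let clusters start at the points of a unit-rate Poisson process. Independently, a cluster has $k\ge1$ points with probability $2^{-k}$, spaced $e^{-k}$ apart. All marks equal $1$. This source satisfies [1, Assumptions 4.3], but violates Condition 4.1 for every $0<\alpha<\beta=1$.

We do not identify the limiting behaviour of sources that violate Condition 4.1, or that satisfy Condition 4.4 for no sequence $(a_N)$.

## 5 Proofs

Section 5.1 collects the estimates, and Section 5.2 passes from finite dimensional to sample path principles. The remaining subsections treat the individual cases. For events $E_N$ we write
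$$\mathcal E(E_N)=\limsup_{N\to\infty}v_N^{-1}\log\mathbb P(E_N).$$

### 5.1 Preliminary lemmas

#### 5.1.1 Consequences of stationarity

The first lemma controls the whole half-line by a single bounded interval.

**Lemma 5.1.** *Let $Z$ be a càdlàg process with stationary increments and $Z(0)=0$. For $T,\delta>0$ and $\xi=T^{-1}\sup_{s\le T}|Z(s)|$,*
$$\mathbb P\Big(\sup_{t\ge T}\frac{|Z(t)|}t>4\delta\Big)\le\delta^{-1}\big(\mathbb E\xi^2\;\mathbb P(\xi>\delta)\big)^{1/2}.$$

*Proof.* The variables $\xi_k=T^{-1}\sup_{s\le T}|Z((k-1)T+s)-Z((k-1)T)|$ form a stationary sequence. For $t\ge T$ and $n=\lceil t/T\rceil\le2t/T$,
$$\frac{|Z(t)|}t\le\frac2n\sum_{k\le n}\xi_k\le2\delta+\frac2n\sum_{k\le n}(\xi_k-\delta)^+ .$$
The maximal ergodic inequality [17, Section 1.2] states that $\mathbb P(\sup_nn^{-1}\sum_{k\le n}\zeta_k>\delta)\le\mathbb E\zeta_1/\delta$ for every nonnegative stationary sequence $(\zeta_k)$. Apply it to $\zeta_k=(\xi_k-\delta)^+$ and use the Cauchy–Schwarz inequality. ∎

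We also need to compare windows of different lengths. For integers $n\ge1$, a union bound gives
$$\mathbb P(A(nw)>ny)\le n\,\mathbb P(A(w)>y).\tag{2}$$

**Lemma 5.2.** *(a) If $0<w\le w'$ and $g\ge0$ is nondecreasing, then*
$$\frac1w\mathbb E[A(w)g(A(w))]\le\frac2{w'}\mathbb E[A(w')g(A(w'))].$$
*(b) Let $\mathbb EA(1)^p<\infty$ for some $p\ge1$, and let $g$ be a Borel function with $|g(u)|\le c(|u|+|u|^p)$. For every step function $f$,*
$$\lim_{w\downarrow0}\frac1w\mathbb E\,g\Big(\int f(s/w)\,A(ds)\Big)=\lambda\int_0^\infty\mathbb Eg(f(t)Y)\,dt .$$

*Proof.* (a) The interval $(0,w']$ contains $\lfloor w'/w\rfloor\ge w'/(2w)$ disjoint windows of length $w$. If they carry work $W_j$, then $\sum_jW_jg(W_j)\le A(w')g(A(w'))$. Take expectations.

(b) Let $f$ vanish outside $(0,T]$. By stationarity, the expression under the limit is the mean of
$$V_w=\frac1w\int_0^1g\Big(\int f\big((s-r)/w\big)A(ds)\Big)dr .$$
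Almost surely, $X$ has finitely many points in $[0,2]$, all distinct, and none at $0$ or $1$. For small $w$, each window $(r,r+Tw]$ with $r\in[0,1]$ therefore contains at most one point, and
$$V_w=\sum_j\int_0^Tg(f(t)Y_j)\,dt,$$
where $Y_j$ runs over the marks of the points in $(0,1)$. By Campbell's formula, the mean of this sum is the stated limit. When $Tw\le1$ we have $\int_0^1A(r,r+Tw)\,dr\le TwA(2)$, so $|V_w|\le c'(A(2)+A(2)^p)$. Dominated convergence applies. ∎

In particular,
$$\mathbb EA(w)^2\le2w\,\mathbb EA(1)^2\quad(w\le1),\qquad \lim_{w\downarrow0}\frac{\mathbb P(A(w)\ge y)}w=\lambda\mathbb P(Y\ge y)\quad(y>0).\tag{3}$$

#### 5.1.2 Lemmas for heavy and fixed load ($\beta\le1$)

Here we are in cases (i)–(iv) and assume Condition 4.1. Note that $v_N=(N^\alpha)^\kappa$ and $\varepsilon=(N^\alpha)^{-\rho}$. Fix $T>0$, and put $W=A(T\varepsilon)$ and $G=\{W\le N^\alpha\}$. Let $H_N$ be the event that $G$ occurs for each of the $N$ sources.

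**Lemma 5.3.** *All moments of $A(1)$ are finite, and $\mathcal E(G^c)=\mathcal E(H_N^c)=-\infty$. For every $L>0$,*
$$\sup_N\varepsilon^{-1}\mathbb E\big[W^3e^{LW^\kappa};G\big]<\infty .\tag{4}$$

*Proof.* By (2) with $n=\lceil y^\rho\rceil$, we have $\mathbb P(A(1)>2y^{1+\rho})\le2y^\rho e^{-y^\kappa}$ for large $y$. This gives the moments.

Let $D=\lceil T\rceil$ and $q(y)=\mathbb P(A(Dy^{-\rho})>y)$. By (2) and monotonicity,
$$q(y)\le D\,\mathbb P\big(A((y/D)^{-\rho})>y/D\big),$$
so $y^{-\kappa}\log q(y)\to-\infty$. Taking $y=N^\alpha$ and using a union bound proves the assertions about $G^c$ and $H_N^c$.

For $1\le y\le N^\alpha$ we have $T\varepsilon\le Dy^{-\rho}\le D$. Lemma 5.2(a) with $g=1_{(y,\infty)}$ and the Cauchy–Schwarz inequality give
$$\mathbb P(W>y)\le\mathbb E[W;W>y]\le2\varepsilon y^\rho\big(\mathbb EA(D)^2\,q(y)\big)^{1/2}.$$
The expectation in (4) is at most
$$e^L\mathbb EW+\sum_{1\le j\le N^\alpha}(j+1)^3e^{L(j+1)^\kappa}\mathbb P(W>j),$$
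which is therefore $O(\varepsilon)$. ∎

**Lemma 5.4.** *(a) $\Lambda$ is finite. For each step function $f$ vanishing outside $(0,T]$,*
$$v_N^{-1}\log\mathbb E\Big[\exp\Big(v_N\int f\,d\tilde A_N\Big);H_N\Big]\to\Lambda(f).\tag{5}$$
*(b) There are finite numbers $\Phi(\theta,T)$, tending to $0$ as $T\downarrow0$ for fixed $\theta$, such that for all $\theta,\delta>0$*
$$\mathcal E\Big(\sup_{s\le T}|\tilde A_N(s)|>2\delta\Big)\le\Phi(\theta,T)-\theta\delta .$$

*Proof.* Put $h=N^{\beta-1}$, $U=\int f(s/\varepsilon)A(ds)$, $L=\sup|f|$ and $\phi(u)=e^u-1-u$. Then $|U|\le LW$, $\mathbb EU=m\varepsilon\int f\,dt$ and $v_N=N\varepsilon h^2$. By independence, the left side of (5) equals
$$\frac{\log(1+z)-h\mathbb EU}{\varepsilon h^2},\qquad z=h\mathbb EU+\mathbb E[\phi(hU);G]-\mathbb E[1+hU;G^c].\tag{6}$$
By Lemma 5.3 and the Cauchy–Schwarz inequality, $\mathbb E[(1+W)^2;G^c]$ decays faster than any power of $N$. Terms bounded by a multiple of it may be neglected.

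We claim that $\Gamma(f)=\lim_N(\varepsilon h^2)^{-1}\mathbb E[\phi(hU);G]$ exists and is finite, and that in cases (i)–(iv) it equals, respectively,
$$\mathbb E\phi(U),\qquad\lambda\int\mathbb E\phi(f(t)Y)\,dt,\qquad\tfrac12\mathbb EU^2,\qquad\tfrac12\lambda\mathbb E(Y^2)\int f^2dt .\tag{7}$$

In case (i), $\varepsilon=h=1$ and $A(1)$ has all exponential moments, so monotone convergence gives the claim.

In case (ii), $h=\kappa=1$. Since $\phi(u)\le u^2e^{|u|}$, (4) gives $\varepsilon^{-1}\mathbb E[\phi(U);G,|U|>R]=O(1/R)$ uniformly in $N$. Apply Lemma 5.2(b) to $\phi(u)1_{\{|u|\le R\}}$ and let $R\to\infty$. This gives both the limit and its finiteness.

In cases (iii) and (iv), $h\to0$. On $G$ we have $W^{1-\kappa}\le N^{\alpha(1-\kappa)}=1/h$, so $hW\le W^\kappa$. Hence, on $G$,
$$|\phi(hU)-\tfrac12h^2U^2|\le h^3L^3W^3e^{LW^\kappa}.$$
By (4), $\Gamma(f)=\lim_N\mathbb EU^2/(2\varepsilon)$. In case (iii), $\varepsilon=1$. In case (iv), apply Lemma 5.2(b) with $g(u)=u^2$. This proves (7).

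In case (i), (5) now follows directly from (6). In the other cases $z=O(\varepsilon h)\to0$, and expanding the logarithm shows that (6) equals
$$\Gamma(f)-\tfrac12\varepsilon\Big(m\int f\,dt\Big)^2+o(1).$$
This tends to $\Lambda(f)$, proving (a).

For (b), put $\Phi(\theta,T)=\Gamma(\theta1_{(0,T]})$. By (7) and dominated convergence, it tends to $0$ with $T$. If $f=\pm\theta1_{(0,s]}$ with $s\le T$, then $\phi(hU)\le\phi(h\theta W)$. Using $\log(1+z)\le z$ in (6), Chernoff's inequality gives
$$\mathbb P(|\tilde A_N(s)|>\delta,\ H_N)\le2\exp\{v_N(\Phi(\theta,T)-\theta\delta+o(1))\},$$
uniformly in $s\le T$. Take a grid in $[0,T]$, including its endpoints, with mesh at most $\delta/(mN^{1-\beta})$ and $O(N^{1-\beta})$ points. Since $S_N$ is nondecreasing, $\sup_{s\le T}|\tilde A_N(s)|$ exceeds the maximum over the grid by at most $\delta$. A union bound finishes the proof, because $\log N=o(v_N)$ and $\mathcal E(H_N^c)=-\infty$. ∎

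#### 5.1.3 A lemma for light load ($\beta>1$)

The next estimates need nothing beyond Assumption 3.1. For an integer $J\ge1$, let $S_N^J$ be the contribution to $S_N$ of the first $\lfloor N/J\rfloor$ sources.

**Lemma 5.5.** *Let $0<\alpha<1<\beta$ and $t,b>0$, and put $u_N=N^\alpha\theta_N(t)$. Then*
$$\liminf_Nu_N/\log N\ge(\beta-1)/t,\tag{8}$$
$$\limsup_Nu_N^{-1}\log\mathbb P(S_N(t)>b)\le-\min(b,t),\tag{9}$$
$$\liminf_Nu_N^{-1}\log\mathbb P(S_N^J(t)>b)\ge-(b+t).\tag{10}$$

*Proof.* Write $\theta=\theta_N(t)$, $W=A(t\varepsilon)$ and $p(y)=\mathbb P(W\ge y)$. Markov's inequality, applied to $X(t\varepsilon)$ and to $W$, gives $p(y)\le t\varepsilon\min(\lambda,m/y)$. Hence
$$\log\frac{N^{\alpha-1}}{yp(y)}\ge\log\frac{N^{\beta-1}}{mt},\tag{11}$$
which proves (8). Taking in (1) a fixed $y$ with $\mathbb P(Y\ge y)>0$, and using (3), we also get $\theta=O(\log N)$.

By (1), $e^{\theta y}p(y)\le N^{\alpha-1}/y$ for $y\le tN^\alpha$. In particular, $Np(tN^\alpha)\le t^{-1}e^{-tu_N}$. For $0<r<1$, interpolating between the two bounds on $p$ gives
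$$\begin{aligned}N\,\mathbb E[e^{r\theta W}-1;W\le tN^\alpha]&\le N\theta\int_0^{tN^\alpha}\big(e^{\theta y}p(y)\big)^rp(y)^{1-r}\,dy\\&\le u_N\,(tN^{1-\beta})^{1-r}\int_0^{tN^\alpha}y^{-r}\min(\lambda,m/y)^{1-r}\,dy .\end{aligned}$$
The last integral is $O(\log N)$, so this is $o(u_N)$. Apply Chernoff's inequality on the event that no source supplies more than $tN^\alpha$. We obtain
$$\mathbb P(S_N(t)>b)\le e^{-(rb-o(1))u_N}+t^{-1}e^{-tu_N}.$$
Letting $r\uparrow1$ proves (9).

For (10), choose $y=y_N\le tN^\alpha$ at which the expression in (1) has a value $\theta'\le(1+1/N)\theta$. By (11), $\theta'y\to\infty$. Since $\theta=O(\log N)$, (11) also shows that $y$ is bounded away from $0$. Let $k=\lfloor bN^\alpha/y\rfloor+1$. Then
$$bN^\alpha<ky\le(b+t)N^\alpha,\qquad k=O(N^\alpha)=o(N).$$
For large $N$, the $\lfloor N/J\rfloor$ sources contain $k$ disjoint groups of a common size $n\ge N/(2Jk)$, and
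$$np(y)\ge\frac{N^{1-\alpha}yp(y)}{2J(b+t)}=\frac{e^{-\theta'y}}{2J(b+t)}.$$
A given group contains a source supplying at least $y$ with probability at least $\frac12\min(1,np(y))\ge e^{-(1+o(1))\theta y}$. If every group does so, then $S_N^J(t)>b$. Independence of the groups gives (10). ∎

### 5.2 From finite dimensional to sample path principles

The following is a half-line form of a standard criterion; compare [11, 15].

**Lemma 5.6.** *Let $v_N\to\infty$, and let $Z_N$ have stationary increments and paths in $\mathcal D$. Suppose that, for each finite $\mathbf t\subset(0,\infty)$, the vector $Z_N|_{\mathbf t}$ satisfies an LDP with speed $v_N$ and good rate function $I_{\mathbf t}$. Suppose also that, for every $\delta>0$,*
$$\lim_{T\downarrow0}\mathcal E\Big(\sup_{s\le T}|Z_N(s)|>\delta\Big)=-\infty,\qquad\lim_{T\to\infty}\mathcal E\Big(\sup_{t\ge T}\frac{|Z_N(t)|}t>\delta\Big)=-\infty.\tag{12}$$
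*Then $Z_N$ satisfies the LDP in $\mathcal D$ with good rate function $\sup_{\mathbf t}I_{\mathbf t}(x|_{\mathbf t})$, which is infinite outside $\mathcal C_0$.*

*Proof.* Let $\pi_nx\in\mathcal C_0$ interpolate $x$ linearly at the times $k/n$, $0\le k\le n^2$, and be constant after time $n$. Then
$$\|x-\pi_nx\|_s\le2\max_{k<n^2}\sup_{s\le1/n}|x(k/n+s)-x(k/n)|+2\sup_{t\ge n}|x(t)|/t .$$
By (12) and stationarity, $\mathcal E(\|Z_N-\pi_nZ_N\|_s>\delta)\to-\infty$ as $n\to\infty$. A diagonal choice of $n(N)$ gives $\hat Z_N=\pi_{n(N)}Z_N$ with $\mathcal E(\|Z_N-\hat Z_N\|_s>\delta)=-\infty$ for all $\delta>0$. In particular, $\hat Z_N$ has the same finite dimensional LDPs as $Z_N$.

Given $R,\delta>0$, choose $n$ with $\mathcal E(\|\hat Z_N-\pi_nZ_N\|_s>\delta)\le-R$. The range of $\pi_n$ is finite dimensional, so it contains a compact set $K$ with $\mathcal E(\pi_nZ_N\notin K)\le-R$. Thus $\mathcal E(\operatorname{dist}(\hat Z_N,K)>\delta)\le-R$. In a complete separable metric space, this property implies exponential tightness [18, Lemma 3.3].

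The Dawson–Gärtner theorem [16, Theorem 4.6.1] gives the LDP for $\hat Z_N$ in $\mathbb R^{(0,\infty)}$ with the stated rate function. Its lower bound, applied to complements of compact subsets of $\mathcal C_0$, shows that the rate function is infinite outside $\mathcal C_0$. The inverse contraction principle [16, Theorem 4.2.4] gives the LDP in $\mathcal C_0$, with a good rate function. Finally, $\mathcal C_0$ is closed in $\mathcal D$, and exponential equivalence [16, Theorem 4.2.13] transfers the bounds to $Z_N$. This last step uses only the measurable variable $\|Z_N-\hat Z_N\|_s$, so it applies to inner and outer probabilities. ∎

### 5.3 The case $\alpha\le\beta\le1$, $\alpha+\beta>1$

**Proof of Theorem 4.2.**

*(a) implies (b).* We verify the hypotheses of Lemma 5.6. For a fixed partition, $\Lambda$ is a finite differentiable function of the values of $f$. By (5) and the Gärtner–Ellis theorem [16, Theorem 2.3.6], the finite dimensional LDPs hold conditionally on $H_N$. They hold unconditionally because $\mathcal E(H_N^c)=-\infty$. The supremum of their rate functions is $I$. The first limit in (12) follows from Lemma 5.4(b), by letting $T\downarrow0$ and then $\theta\to\infty$.

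For the second limit, it suffices to consider integer $T$. Let $\xi=T^{-1}\sup_{s\le T}|\tilde A_N(s)|$. Since $T\xi\le S_N(T)+mN^{1-\beta}T$, we have $\mathbb E\xi^2=O(N^2)$. By Lemma 5.1, it is enough to show that $\mathcal E(\xi>\delta)\to-\infty$ as $T\to\infty$.

If $\xi>\delta$, then either $|\tilde A_N(k)|>\delta T/2$ for some integer $k\le T$, or $\sup_{s\le1}|\tilde A_N(k+s)-\tilde A_N(k)|>\delta T/2$ for some integer $k<T$. Lemma 5.4 therefore gives, for every $\theta>0$,
$$\mathcal E(\xi>\delta)\le\max\Big\{\Delta_T-\frac{\theta\delta}2,\ \Phi(1,1)-\frac{\delta T}4\Big\},\qquad\Delta_T=\max_{k\le T,\ \pm}\Lambda\Big(\pm\frac\theta T1_{(0,k]}\Big).$$
As $\theta$ is arbitrary, it remains to prove that $\Delta_T\to0$.

If $\alpha<\beta$, then $\Delta_T=T\max_\pm\ell(\pm\theta/T)=O(1/T)$. If $\alpha=\beta$, the law of large numbers gives
$$R_T=T^{-1}\max_{k\le T}|A(k)-mk|\to0\quad\text{almost surely}.$$
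Also $R_T\le m+A(T)/T$, and Jensen's inequality gives $\mathbb Eg(A(T)/T)\le\mathbb Eg(A(1))$ for convex $g$. Hence $R_T^2$ is uniformly integrable, and in case (i) so is $e^{\theta R_T}$. It follows that $\Delta_T\le\frac12\theta^2\mathbb ER_T^2\to0$ in case (iii), and $\Delta_T\le\log\mathbb Ee^{\theta R_T}\to0$ in case (i).

*(b) implies (c).* On the closed set $\{x(1)\ge b\}$ we have $I(x)\ge\theta b-\Lambda(\theta1_{(0,1]})$ for every $\theta>0$. Apply the upper bound, divide by $b$, and let $b\to\infty$ and then $\theta\to\infty$.

*(c) implies (a).* We first obtain a second moment. For some $b$ and all large $N$,
$$\mathbb P(A(\varepsilon)>bN^\alpha+mN\varepsilon)\le\mathbb P(\tilde A_N(1)>b)\le e^{-v_N}.$$
By (2) with $n=\lceil1/\varepsilon\rceil$, we get $\mathbb P(A(1)>2(b+m)N)\le2Ne^{-v_N}$. Hence $\mathbb EA(1)^2<\infty$.

By (3), the sum $\sum_{i=2}^N(A^{(i)}(\varepsilon)-m\varepsilon)$ has variance $O(N\varepsilon)=O(N^{2\alpha}/v_N)$. For large $N$, it is therefore at least $-N^\alpha$ with probability at least $1/2$. Since also $m\varepsilon\le N^\alpha$ for large $N$, independence gives, for every $b>0$,
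$$\mathbb P(A(\varepsilon)>(b+2)N^\alpha)\le2\,\mathbb P(\tilde A_N(1)>b).$$
Given large $y$, take $N=\lfloor(y/(b+2))^{1/\alpha}\rfloor$. Then $(b+2)N^\alpha\le y$, $y^{-\rho}\le\varepsilon$ and $v_N\sim(y/(b+2))^\kappa$. Thus
$$\limsup_{y\to\infty}y^{-\kappa}\log\mathbb P(A(y^{-\rho})>y)\le(b+2)^{-\kappa}\,\mathcal E(\tilde A_N(1)>b).$$
Since $\kappa\le1$, the right side tends to $-\infty$ as $b\to\infty$.

*(b) implies (d), when $\alpha<\beta$.* The function $\ell$ is strictly convex, and $\ell(r)/r$ increases continuously from $0$ to $\infty$ on $(0,\infty)$. So $r_C$ exists, $\ell'(r_C)>C$, and $r_C\to\infty$ as $C\to\infty$.

The set $\{f_C>B\}$ is open. Moreover, $f_C$ is continuous at each $x\in\mathcal C_0$, because on the ball of radius $C/2$ about $x$ its supremum can be restricted to one bounded interval. Points of the closure of $\{f_C>B\}$ with finite rate therefore satisfy $f_C\ge B$. Taking $f=r_C1_{(0,t]}$ in the definition of $I$ gives $I(x)\ge r_Cf_C(x)$. Equality holds for $x(t)=\ell'(r_C)\min(t,\tau)$, and $f_C(x)$ takes every positive value as $\tau$ varies. The two LDP bounds give (d).

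*(d) implies (c).* With $B=C=b/2$, the event $\{\tilde A_N(1)>b\}$ implies $Q^{(N)}>N^\alpha B$. Hence $b^{-1}\mathcal E(\tilde A_N(1)>b)\le-r_{b/2}/2\to-\infty$. ∎

### 5.4 The case $0<\alpha<1<\beta$

**Proof of Theorem 4.5.**

*(a) implies (b).* Since (8) holds for every $t$, we have $v_N/\log N\to\infty$. By (1),
$$\mathbb P(A(\varepsilon)\ge N^\alpha)\le N^{-1}e^{-N^\alpha\theta_N(1)},$$
which decays faster than any power of $N$. By (2), so does $\mathbb P(A(1)>2N^\beta)$, and hence $\mathbb EA(1)^2<\infty$. Apply Lemma 5.1 with $\xi=S_N(T)/T$, for which $\mathbb E\xi^2=O(N^2)$, and use (9). This gives
$$\mathcal E\Big(\sup_{t\ge T}S_N(t)/t>4\delta\Big)\le-\tfrac12T\min(\delta,1).\tag{13}$$

The level sets $K_b=\{x\in\mathcal D^\uparrow:x(\infty)\le b\}$ are compact. This follows from Helly's selection theorem and the bound $\|x-x'\|_1\le\int_0^{T+1}|x-x'|\,dt+b/(1+T)$, valid on $K_b$ for every $T$.

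For the upper bound, let $\mathcal F$ be closed and nonempty, and let $0<b<\inf_{\mathcal F}x(\infty)$. Choose $0<\eta<\operatorname{dist}(\mathcal F,K_b)$. If $S_N(T)\le b$ and $S_N(t)\le\eta t$ for all $t\ge T$, then $S_N$ is within distance $\eta$ of $S_N(\cdot\wedge T)\in K_b$, so $S_N\notin\mathcal F$. For large $T$, (9) and (13) give $\mathcal E(S_N\in\mathcal F)\le-b$.

For the lower bound, note that a bounded $x\in\mathcal D^\uparrow$ is the uniform limit of $\lfloor nx\rfloor/n\le x$. It therefore suffices to treat neighbourhoods of
$$x=\sum_{j=1}^Jb_j1_{[t_j,\infty)},\qquad0\le t_1<\dots<t_J,\quad b_j>0.$$
The case $x=0$ follows from the upper bound, so let $J\ge1$ and $b=\sum_jb_j$. Take $\eta>0$ so small that the windows $(t_j,t_j+\eta]$ are disjoint, and let
$$E_N=\{S_N(t_j+\eta)-S_N(t_j)>b_j\text{ for all }j\}.$$
Assign a separate group of $\lfloor N/J\rfloor$ sources to each window. Independence, stationarity and (10) give
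$$\liminf_Nv_N^{-1}\log\mathbb P(E_N)\ge-(b+J\eta).$$
By (9) and (13), for large $T>t_J+\eta$ each of the events
$$\{S_N(T)>b+(J+1)\eta\},\qquad\Big\{\sup_{t\ge T}S_N(t)/t>\eta\Big\}$$
has $\mathcal E\le-(b+(J+1)\eta)$. Removing them from $E_N$ therefore preserves the lower bound.

On the remaining event, at most $(J+1)\eta$ of work arrives by time $T$ beyond the amounts $b_j$. With $x=0$ at negative times, this gives
$$x(s-\eta)\le S_N(s)\le x(s)+(J+1)\eta\quad(s\le T),\qquad x(s)\le S_N(s)\le\eta s\quad(s\ge T).$$
Since $\int_0^\infty(x(s)-x(s-\eta))\,ds=b\eta$, we obtain $\|S_N-x\|_1\le(b+J+2)\eta$. Let $\eta\downarrow0$.

*(b) implies (d).* For large $N$ we have $f_{2C}(S_N)\le f_C(\tilde A_N)\le f_C(S_N)$. If $x,x'\in\mathcal D^\uparrow$ and $\|x-x'\|_1\le\eta^2$ with $0<\eta\le1$, then
$$x'(t)\le\frac1\eta\int_t^{t+\eta}x'(r)\,dr\le x(t+\eta)+(1+t)\eta .\tag{14}$$
For $\eta\le C$ this gives $f_C(x')\le x(\infty)+\eta$. Hence $x(\infty)\ge B$ on the closure of $\{f_C>B\}$, which proves the upper bound.

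Now let $x'$ be the constant path $B'>B$. By (14) at $t=0$, we have $f_{2C}(x)\ge B'-(2C+1)\eta$. Thus $x'$ is interior to $\{f_{2C}>B\}$. Letting $B'\downarrow B$ proves the lower bound.

*(d) implies (c).* For large $N$,
$$\{S_N(t)>b\}\subset\{f_C(\tilde A_N)>b-2Ct\},$$
$$\{f_C(\tilde A_N)>b\}\subset\{S_N(t)>b\}\cup\{f_{C/2}(\tilde A_N)>b+Ct/2\}.$$
The first inclusion gives the upper bound as $C\downarrow0$. In the second, the last event has exponentially smaller probability than the event on the left, which gives the lower bound.

*(c) implies (a).* Comparing (c) with (9) at $b=t$ gives $\limsup_N\theta_N(t)/a_N\le1$. Comparing it with (10) at $J=1$ gives $\liminf_N\theta_N(t)/a_N\ge b/(b+t)$ for every $b>0$. Let $b\to\infty$.

*The scaled uniform norm.* The sets $\mathcal F_\eta=\{x\in\mathcal D:\sup_{s\le\eta}x(s)\ge1\}$ are closed and decrease to the empty set as $\eta\downarrow0$. An LDP with a good rate function would force $\mathcal E(\tilde A_N\in\mathcal F_\eta)\to-\infty$. However, for every $\eta>0$ and large $N$, (c) gives
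$$\mathbb P(\tilde A_N\in\mathcal F_\eta)\ge\mathbb P(S_N(\eta)>2)=e^{-(2+o(1))v_N}.$$
The same argument applies in $\mathcal D_0$. ∎

### 5.5 Renewal and cluster sources

**Proof of Corollary 4.3.** The tail condition on $Y$ gives $\mathbb Ee^{\theta Y^\kappa}<\infty$ for all $\theta>0$. Since $A(1)^\kappa\le\sum_{j\le X(1)}Y_j^\kappa$,
$$\mathbb Ee^{\theta A(1)^\kappa}\le\mathbb E\big[(\mathbb Ee^{\theta Y^\kappa})^{X(1)}\big]<\infty .$$
Condition 4.1 follows by Markov's inequality. Conversely, for $w\le1$,
$$\mathbb P(A(w)>y)\ge\mathbb P(X(w)\ge1)\,\mathbb P(Y>y)\ge\tfrac w2\,\mathbb P(X(1)\ge1)\,\mathbb P(Y>y),$$
and we take $w=y^{-\rho}$.

Finally, a renewal process with interarrival time $\tau>0$ satisfies $\mathbb P(X(1)>k)\le e^s(\mathbb Ee^{-s\tau})^k$ for $s>0$. Since $\mathbb Ee^{-s\tau}\to0$ as $s\to\infty$, all exponential moments of $X(1)$ are finite. ∎

**Proof of Theorem 4.6.** We use two properties of the marks. First, for $0<r<1$,
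$$\mathbb E[(1+Y)e^{ra_NY}]=O(N^{r\chi}).\tag{15}$$
This is immediate in the first and third cases. In the second, $a_N=\min_{z>0}(\chi\log N+\mu z^p)/z$. Hence $ra_NY\le r\chi\log N+r\mu Y^p$, and (15) follows.

Second, there are numbers $z_N=O((\log N)^2)$, bounded away from $0$, with
$$\frac{\chi\log N-\log\mathbb P(Y\ge z_N)}{z_N}\sim a_N .\tag{16}$$
In the first case let $z_N\uparrow\bar y$ sufficiently slowly. In the second take the minimiser above, and in the third take $z_N=(\log N)^2$.

Fix $t>0$, and put $w=t\varepsilon$, $W=A(w)$ and $\theta=ra_N$. The renewal property gives $\mathbb P(X(w)\ge k)\le\lambda wF(w)^{k-1}$. Since $r\chi<\gamma(\beta-\alpha)$, (15) gives $F(w)M(\theta)\to0$. Since also $r\chi<\beta-1$,
$$\mathbb E[We^{\theta W}]\le\lambda wM'(\theta)\sum_{k\ge1}k\big(F(w)M(\theta)\big)^{k-1}=O(N^{\alpha-\beta+r\chi})=o(N^{\alpha-1}).$$
For large $N$ we thus have $ye^{\theta y}\mathbb P(W\ge y)\le N^{\alpha-1}$ for all $y>0$, so $\theta_N(t)\ge ra_N$. Letting $r\uparrow1$ gives $\liminf_N\theta_N(t)/a_N\ge1$.

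For the reverse bound, fix $k\ge1$. If $\gamma=\infty$, take $k=1$ and read $(k-1)\gamma$ as $0$. Then
$$\mathbb P(X(w)\ge k)\ge\mathbb P(X(w/k)\ge1)\,F(w/k)^{k-1}=N^{-(\beta-\alpha)(1+(k-1)\gamma)+o(1)}.$$
Also $\mathbb P(W\ge kz_N)\ge\mathbb P(X(w)\ge k)\,\mathbb P(Y\ge z_N)^k$. Taking $y=kz_N$ in (1) yields
$$\theta_N(t)\le\frac{(\chi_k+o(1))\log N-\log\mathbb P(Y\ge z_N)}{z_N},\qquad\chi_k=\frac{\beta-1+(k-1)\gamma(\beta-\alpha)}k\ge\chi .$$
By (16), $\limsup_N\theta_N(t)/a_N\le\chi_k/\chi$. Since $\inf_k\chi_k=\chi$, the proof is complete. ∎

**Verification of Example 4.7.** Let $K$ be a cluster size, so that $m=\mathbb EK=2$. Each cluster has length less than $1$. For $t\ge1$, $A(t)$ therefore lies between the total sizes of the clusters starting in $(0,t-1]$ and in $(-1,t]$. It follows that, for $\theta<\log2$, $\mathbb Ee^{\theta A(t)}$ is finite and
$$t^{-1}\log\mathbb Ee^{\theta A(t)}\to\mathbb Ee^{\theta K}-1\qquad(t\to\infty).$$
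For $x\ne2$, the cost $\sup_\theta\{\theta xt-\log\mathbb Ee^{\theta A(t)}\}$ thus grows at least linearly in $t$. This gives the logarithmic growth required in [1, Assumptions 4.3]. The requirement that $M$ be finite everywhere is trivial.

For the remaining hypothesis, it suffices to show that $t^{-1}\mathbb E[e^{\theta_0A(t)};A(t)>1]\to0$ as $t\downarrow0$, for some $\theta_0>0$. Take $\theta_0<\log2$. For $t\le1$ and $R\ge2$, Lemma 5.2(a) bounds this quantity by
$$e^{\theta_0R}\,t^{-1}\mathbb P(A(t)\ge2)+2\,\mathbb E[A(1)e^{\theta_0A(1)};A(1)>R].$$
The first term vanishes as $t\downarrow0$ by (3), and the second vanishes as $R\to\infty$.

On the other hand, let $k=\lfloor y\rfloor+1$. For large $y$, a cluster of size $k$ starting in $(0,y^{-\rho}/2]$ lies inside $(0,y^{-\rho}]$. Hence
$$\mathbb P(A(y^{-\rho})>y)\ge1-\exp(-2^{-k-1}y^{-\rho}),$$
and $\liminf_{y\to\infty}y^{-1}\log\mathbb P(A(y^{-\rho})>y)\ge-\log2$. Since $\kappa=1$, Condition 4.1 fails. ∎
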